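# Sharp Limits for Truncated Mastery Tests with Maximum-Information Item Selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bartroff, Finkelman and Lai proposed a mastery test of bounded length based on generalized likelihood ratios, and implemented it with items of maximum Fisher information at the current ability estimate. We study how small the two error probabilities can be made under this selection rule. Items are logistic with a common discrimination $a$ and guessing parameter $c$, all difficulties are available, and ability is estimated on a bounded interval. We show that the best test of $\theta_+$ against $\theta_-$ attains the error exponent suggested by the limiting design if and only if $c=0$ and $a(\theta_+-\theta_-)\le 2\log 3$. Below this threshold we find its error probability up to constant factors. For $c=0$ the proposed test has its own, smaller threshold, $4\operatorname{artanh}(8^{-1/2})$, below which we again find the exact order. Between the two thresholds it is exponentially worse than the best test, whatever its critical values. For $c=0$ we also give a simple remedy for each loss.

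## 1. Introduction

A computerized mastery test (CMT) decides whether an examinee's ability $\theta$ is at least $\theta_+$ or at most $\theta_-$, and in practice it must do so within $N$ items. Bartroff, Finkelman and Lai (2008), henceforth BFL, adapted the modified Haybittle–Peto test of Lai and Shih (2004) to this problem. Their test uses generalized likelihood ratio (GLR) statistics both for early stopping and for the final decision. In their main simulation study, each item maximizes Fisher information at the current maximum likelihood estimate (MLE).

The benchmark in BFL is the likelihood ratio test that uses all $N$ items and the same selection rule. The ability at which its type II error probability equals $\beta$, at level $\alpha$, is called the implied alternative. Two ideas are carried over from independent observations. The first is that $N$ can be computed from the long-run frequencies of the items: their Appendix gives $N\sim|\log\alpha|/I^*$, where $I^*$ is the information per item at the ability $\theta^*$ that is equally hard to distinguish from both hypotheses. The second is that the GLR test has type II error probability close to $\beta$ at the implied alternative. This article determines how far these ideas hold under maximum-information selection.

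The existing theory of this selection rule concerns typical response patterns. Building on Lord (1980) and Wu (1985), Chang and Ying (2009) proved that in the Rasch model it gives a consistent and asymptotically efficient MLE. Spray and Reckase (1996) and Eggen (1999) studied item selection for CMTs by simulation. Bassamboo, Deep, Juneja and Zeevi (2020) obtained the optimal expected length when there is no maximum length. For a fixed length, Hayashi (2009) and Nitinawarat, Atia and Veeravalli (2013) showed that adaptive selection cannot improve on the best nonadaptive error exponent, but they did not evaluate the maximum-information rule. Woodroofe (1972) studied large deviations of the related Robbins–Monro process. Zeitouni, Ziv and Merhav (1992) showed, without adaptive design, that GLR tests need not have optimal exponents. We know of no earlier determination of the optimal error exponent under maximum-information selection, or of the thresholds found here.

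Small error probabilities are governed by atypical patterns. Near $\theta^*$ the MLE behaves like a running average of the ability that the examinee appears to have. An unusual stretch of responses therefore displaces all later items, and these may discriminate less well between $\theta_+$ and $\theta_-$. Without guessing, both the information lost and the cost of the unusual stretch are quadratic in the displacement. Their ratio is controlled by the constant 4 in Hardy's inequality (Hardy, Littlewood and Pólya, 1952), and this produces a threshold. With guessing, the loss is linear in the displacement and always prevails. The proofs make this precise and show that, below the threshold, no other pattern does more harm.

Section 2 states the results, Section 3 compares the rates numerically, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Error Probabilities under Maximum-Information Selection

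### 2.1 The Best Test with at Most $N$ Items

Fix $a>0$ and $0\le c<1$. An item of difficulty $b$ is answered correctly with probability
$$p_b(\theta)=c+\frac{1-c}{1+e^{-a(\theta-b)}},$$
given all earlier responses. As in the idealized test of Chang and Ying (2009), every difficulty is available at every stage. The Fisher information at $\theta$ is largest (Lord, 1980) for the difficulty
$$b(\theta)=\theta-\frac1a\log\frac{1+\sqrt{1+8c}}{2}.$$

Fix $\theta_-<\theta_+$ with midpoint $\theta_0$. Let $\Theta$ be a compact interval centered at $\theta_0$ that contains $\theta_\pm$ in its interior. Let $L_k$ be the likelihood after $k$ items, let $\hat\theta_k$ maximize it over $\Theta$, and put $\hat\theta_0=\theta_0$. The *maximum-information rule* gives item $k+1$ the difficulty $b(\hat\theta_k)$. BFL fall back on the cut point when the MLE does not exist. The restriction to $\Theta$ makes that convention unnecessary.

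Consider all tests that use this rule and at most $N$ items, with any stopping rule and any randomization. Define
$$\alpha_N=\min\ \max\bigl(P_{\theta_+}\{\text{reject mastery}\},\,P_{\theta_-}\{\text{accept mastery}\}\bigr),\tag{1}$$
where the minimum is over these tests. By the Neyman–Pearson lemma it is attained by an $N$-item likelihood ratio test with equal error probabilities. Thus $\theta_-$ is the implied alternative for $\alpha=\beta=\alpha_N$. As in BFL's optimality theorems, error probabilities always refer to these two abilities.

Let $\mathrm{kl}(p,p')$ be the Kullback–Leibler information between Bernoulli distributions, and put
$$I(\theta,\theta')=\mathrm{kl}\bigl(p_{b(\theta)}(\theta),\,p_{b(\theta)}(\theta')\bigr).$$
This is the information against $\theta'$ in the limiting item for an examinee of ability $\theta$. There is a unique $\theta^*\in(\theta_-,\theta_+)$ with $I(\theta^*,\theta_+)=I(\theta^*,\theta_-)$, and we call the common value $I^*$. With the item frequencies taken at $\theta^*$, the formula of BFL for $N$ reads
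$$N\sim|\log\alpha_N|/I^*.\tag{2}$$

*Theorem 1.* Relation (2) holds if and only if $c=0$ and $a(\theta_+-\theta_-)\le2\log3$. In every other case there is $\eta>0$ such that
$$\alpha_N\ge e^{-N(I^*-\eta)}\quad\text{for all large }N.\tag{3}$$
In those cases (3) also holds if each difficulty is rounded to a sufficiently fine fixed grid.

Under (3), the maximum length must exceed $|\log\alpha|/I^*$ by a fixed proportion, whatever the stopping and decision rules. The last assertion shows that the same loss occurs in pools with finitely many item classes, which is the setting of Theorem 3 of BFL.

For $c=0$ we can say much more. Put
$$h=a(\theta_+-\theta_-)/4,\qquad\lambda=\tanh^2h.$$
Then $\theta^*=\theta_0$ and $I^*=\log\cosh h$, and the threshold in Theorem 1 is $\lambda=1/4$. At the threshold, an examinee of ability $\theta_+$ answers an item of difficulty $\theta_0$ correctly with probability $3/4$. We write $x_N\asymp y_N$ if $x_N/y_N$ is bounded away from $0$ and $\infty$ for large $N$.

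*Theorem 2.* Let $c=0$. If $\lambda<1/4$, then
$$\alpha_N\asymp N^{-(1+\sqrt{1-4\lambda})/4}\,e^{-NI^*}.\tag{4}$$
If $\lambda=1/4$, then $\alpha_N=N^{-1/4+o(1)}e^{-NI^*}$.

For comparison, the nonadaptive test with $N$ items of difficulty $\theta_0$ has a binomial tail as its error probability, which is of order $N^{-1/2}e^{-NI^*}$. So even when (2) holds, every test that uses maximum-information selection is worse than this fixed form by a power of $N$.

### 2.2 The Modified Haybittle–Peto Test

Fix $0<\rho<1$. The test of BFL, with $\theta_-$ as the implied alternative, has critical values $A,B,C$. For $\rho N\le k<N$ it stops and rejects mastery if
$$\hat\theta_k<\theta_+\quad\text{and}\quad\log\{L_k(\hat\theta_k)/L_k(\theta_+)\}\ge A,\tag{5}$$
and it stops and accepts mastery if
$$\hat\theta_k>\theta_-\quad\text{and}\quad\log\{L_k(\hat\theta_k)/L_k(\theta_-)\}\ge B.\tag{6}$$
Acceptance has priority if both hold. At $k=N$ it rejects exactly when (5) holds with $C$ in place of $A$.

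Let $\alpha_N^{HP}$ be the infimum, over all $A,B,C$, of the larger of its two error probabilities.

*Theorem 3.* Let $c=0$, and use the maximum-information rule.

(i) If $\lambda<1/8$, then
$$\alpha_N^{HP}\asymp N^{-(3+\sqrt{1-8\lambda})/8}\,e^{-NI^*}.\tag{7}$$

(ii) If $\lambda=1/8$, then $\alpha_N^{HP}=N^{-3/8+o(1)}e^{-NI^*}$.

(iii) If $\lambda>1/8$, there is $\eta>0$ such that $\alpha_N^{HP}\ge e^{-N(I^*-\eta)}$ for all large $N$.

Strict concavity of the square root gives $2\sqrt{1-4\lambda}>1+\sqrt{1-8\lambda}$ for $0<\lambda\le1/8$. Hence $\alpha_N^{HP}/\alpha_N\to\infty$ whenever $0<\lambda\le1/4$.

Now suppose that the test is calibrated for $\alpha=\beta=\alpha_N$, so that its type I error probability is at most $\alpha_N$. For large $N$ its type II error probability is then at least $\alpha_N^{HP}$. It exceeds the nominal $\beta$ by at least a power of $N$ if $\lambda\le1/8$, and by an exponential factor if $1/8<\lambda\le1/4$. For independent observations from a one-parameter exponential family, the terminal GLR rule is itself a likelihood ratio test, so this source of loss is absent.

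### 2.3 Application: Two Changes of Design

The next theorem gives a remedy for each loss. For $0<\gamma\le1$, let $\delta_\gamma$ be the rule that selects the difficulty $\theta_0+\gamma(\hat\theta_k-\theta_0)$, and define $\alpha_N(\delta_\gamma)$ as in (1).

*Theorem 4.* Let $c=0$ and let $h>0$ be arbitrary. There is a constant $K$, not depending on $N$, for which the following hold for large $N$.

(i) Under the maximum-information rule, stop early by (5) and (6) with $A=B=|\log\alpha_N|+K\log N$. At stage $N$ use the likelihood ratio test that attains (1). Then both error probabilities are at most $(1+1/N)\alpha_N$, and for every $\theta\in\Theta$ the test length $M$ satisfies
$$E_\theta M\sim\min\left\{N,\ \max\left\{\rho N,\ \frac{|\log\alpha_N|}{\max\{I(\theta,\theta_+),I(\theta,\theta_-)\}}\right\}\right\}.\tag{8}$$

(ii) $\alpha_N(\delta_{1/2})\le N^Ke^{-NI^*}$. On the other hand, $\alpha_N(\delta_\gamma)$ satisfies (3) whenever $\gamma\tanh h>1/2$.

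Formula (8) is BFL's first-order expected length, confined to $[\rho N,N]$. The test in (i) therefore keeps their savings in length and asymptotically attains the bound (1).

By (ii), items may follow the estimate halfway without reducing the exponent $I^*$. The fraction $1/2$ is the largest for which this is true of every indifference region.

## 3. Numerical Comparison

Table 1 evaluates the powers in Theorems 2 and 3. Its entries come from the formulas, not from simulation.

**Table 1.** The power $\kappa$ in the error probability $N^{-\kappa+o(1)}e^{-NI^*}$ when $c=0$. The last two columns use maximum-information selection. "Loss" means that the exponent is smaller than $I^*$.

| $\lambda$ | $a(\theta_+-\theta_-)$ | Fixed form at $\theta_0$ | Best test | Modified Haybittle–Peto |
|---|---|---|---|---|
| .05 | 0.91 | .500 | .474 | .472 |
| .10 | 1.31 | .500 | .444 | .431 |
| .125 | 1.48 | .500 | .427 | .375 |
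| .20 | 1.92 | .500 | .362 | loss |
| .25 | 2.20 | .500 | .250 | loss |
| above .25 | above $2\log 3$ | .500 | loss | loss |

The thresholds lie in a realistic range. In BFL's two studies, the distance from $\theta_+$ to the implied alternative is 0.88 and 1.04, and discriminations reach 2.37. Their pool is heterogeneous and their error probabilities are .05, however, so our theorems do not predict the entries of their tables.

## 4. Conclusion

The limiting item frequencies determine the first-order expected length of an adaptive GLR test, but they need not determine the maximum length that the test requires. For logistic items with common $a$ and $c$, Theorem 1 identifies exactly when they do under maximum-information selection. Theorems 2–4 show, for items without guessing, which loss is due to item selection and which to the terminal GLR rule.

We have not found the value of the error exponent in the cases of loss, nor compared the exponents of the two tests when $\lambda>1/4$ or $c>0$. Pools with unequal discriminations are also not covered.

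## Appendix: Proofs of Theorems 1–4

We imagine that all $N$ items are administered and that a sequential test ignores those after it stops. The history of the first $k$ items is $\mathcal F_k$. The letter $K$ denotes positive constants that may change from line to line. They do not depend on $N$, on the responses, or on $A,B,C$. Throughout, $N$ is large and $I=I^*$. Sections A.1–A.3 assume $c=0$ and maximum-information selection.

### A.1 Likelihood Identities

Measure ability by $u=a(\theta-\theta_0)/2$ and difficulty by $z=a(b-\theta_0)/2$. The hypotheses become $u=\pm h$, and $\Theta$ becomes $[-Z,Z]$ with $Z>h$. Code the responses as $Y_i=\pm1$. With $\psi=\log\cosh$, their probabilities are
$$f_u(y\mid z)=\tfrac12\exp\{y(u-z)-\psi(u-z)\}.$$
Let $\ell_k$ be the log-likelihood and $\hat u_k$ its maximizer on $[-Z,Z]$. Then $z_1=0$ and $z_{k+1}=\hat u_k$. With $\omega=\operatorname{sech}^2(2Z)$,
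$$\ell_k'(u)=\sum_{i\le k}\{Y_i-\tanh(u-z_i)\},\qquad\omega k\le-\ell_k''(u)\le k.$$

Define
$$V_\mu(z)=-\tfrac12\log(1-\mu\tanh^2z),\qquad\Gamma_k=\sum_{i\le k}V_\lambda(z_i),\qquad W_k=\ell_k(h)-\ell_k(-h).$$
Note that $0\le V_\mu\le V_1=\psi$ for $0\le\mu\le1$. Since $\cosh(h-z)\cosh(h+z)=\cosh^2h\,\cosh^2z\,(1-\lambda\tanh^2z)$, under any selection rule we have
$$\ell_k(\pm h)-\ell_k(0)=-kI+\Gamma_k\pm W_k/2.\tag{A1}$$
The smallest sum of the two error probabilities is $\sum_y\min\{P_h(y),P_{-h}(y)\}$. Therefore
$$\alpha_N\le e^{-NI}E_0\exp(\Gamma_N-|W_N|/2)\le2\alpha_N.\tag{A2}$$

We often use the following stability bound. Suppose that $x$ maximizes $\Phi$ and $\tilde x$ maximizes $\tilde\Phi$ on $[-Z,Z]$, that both functions are smooth, and that $-\Phi''\ge\omega k$. Then
$$|x-\tilde x|\le|\Phi'(\tilde x)-\tilde\Phi'(\tilde x)|/(\omega k).\tag{A3}$$
Indeed, $\omega k(x-\tilde x)^2\le\{\Phi'(\tilde x)-\Phi'(x)\}(x-\tilde x)$, while $\Phi'(x)(x-\tilde x)\ge0\ge\tilde\Phi'(\tilde x)(x-\tilde x)$.

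Taking $\tilde\Phi=0$ gives $|z_{k+1}-u|\le|\ell_k'(u)|/(\omega k)$. Under $P_u$, the score $\ell_k'(u)$ is a martingale whose increments have conditional range 2. By Hoeffding's lemma it is sub-Gaussian with variance parameter $k$, so
$$E_u\exp\{\omega^2k(z_{k+1}-u)^2/4\}\le\sqrt2\qquad(|u|\le Z).\tag{A4}$$

Let $G_k(u)=\ell_k(z_{k+1})-\ell_k(u)$ be the log GLR statistic. Then
$$G_k(u)\ge\tfrac12\omega k(z_{k+1}-u)^2,\qquad\text{and}\qquad G_k(u)\le\tfrac12k(z_{k+1}-u)^2\ \text{ if }|z_{k+1}|<Z.\tag{A5}$$
We compare $G_k$ with the likelihood ratio built from nonanticipating estimates, a device of Robbins and Siegmund (1974). Put $r_k=\ell_k(z_{k+1})-\ell_k(z_k)$ and $R_k=\sum_{i\le k}r_i$. Because $f_z(y\mid z)=1/2$, we have $\ell_k(z_{k+1})=R_k-k\log2$. Hence
$$G_k(u)=R_k+\sum_{i\le k}\{Y_i(z_i-u)+\psi(z_i-u)\}.\tag{A6}$$

*Lemma 1.* We have $0\le r_k\le1/(2\omega k)$, and $r_k\ge1/(2k)$ if $|z_k|\le Z-1/k$. Moreover,
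$$R_n\le\tfrac12\log n+K+K\sum_{i\le n}z_i^2/i.$$

*Proof.* Let $d=z_{k+1}-z_k$. By (A3), $|d|\le1/(\omega k)$. Since $\ell_{k-1}'(z_k)d\le0$, Taylor's theorem gives
$$r_k\le Y_kd-Jd^2/2\le1/(2J),$$
where $J=\sum_{i\le k}\operatorname{sech}^2(\xi-z_i)\ge\omega k$ for some $\xi$ between $z_k$ and $z_{k+1}$. Also $k-J\le\sum_{i\le k}(\xi-z_i)^2$, so
$$\frac1J-\frac1k\le K\Bigl(\frac{z_k^2}{k}+\frac1{k^3}+\frac1{k^2}\sum_{i\le k}z_i^2\Bigr).$$
Summing over $k$ proves the bound on $R_n$. If $|z_k|\le Z-1/k$, then $\ell_k'(z_k)=Y_k$, and therefore $\ell_k(z_k+Y_k/k)-\ell_k(z_k)\ge1/(2k)$. ∎

Let $U$ be the law under which the $Y_i$ are independent fair signs. By (A6), $\exp\{G_k(u)-R_k\}$ is the likelihood ratio $dU/dP_u$ on $\mathcal F_k$. The martingale maximal inequality and Lemma 1 give
$$P_u\Bigl\{\max_{k\le N}G_k(u)\ge x\Bigr\}\le N^Ke^{-x}.\tag{A7}$$
By (A4), $z_k\to u$ almost surely under $P_u$, so the conditional mean of $Y_k$ tends to $0$. The martingale strong law and (A6) then give
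$$\hat u_k\to u\quad\text{and}\quad G_k(\pm h)/k\to\psi(u\mp h)\qquad P_u\text{-almost surely}.\tag{A8}$$

For $0\le s\le1/2$, let $Q_s$ be the law under which $Y_i$ has conditional distribution $f_{sz_i}(\cdot\mid z_i)$. Put $D_s(z)=(1-s)\psi(z)-\psi((1-s)z)$. By (A6), on $\mathcal F_n$,
$$\frac{dQ_s}{dP_0}=\exp\Bigl\{sG_n(0)-sR_n+\sum_{i\le n}D_s(z_i)\Bigr\}.\tag{A9}$$
For $0\le\mu\le1/4$, let $s(\mu)=(1-\sqrt{1-4\mu})/2$, the smaller root of $s(1-s)=\mu$. Both $D_{s(\mu)}(z)$ and $V_\mu(z)$ equal $\mu z^2/2+O(z^4)$. The next lemma compares them over the whole range of difficulties.

*Lemma 2.* If $0<\mu\le1/4$ and $s=s(\mu)$, then $D_s(z)-V_\mu(z)\ge z^4/K$ on $[-Z,Z]$.

*Proof.* Both functions are even and vanish at $0$. For $z>0$,
$$D_s'(z)=\frac{(1-s)\sinh(sz)}{\cosh z\,\cosh((1-s)z)},\qquad V_\mu'(z)=\frac{\mu\sinh z}{\cosh z\,\{1+(1-\mu)\sinh^2z\}}.$$
We have $\sinh(sz)\ge sz$ and
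$$\cosh^2((1-s)z)\le1+(1-s)^2\sinh^2z\le1+(1-\mu)\sinh^2z.$$
Using also $\sinh z\le ze^{z^2/6}$, we obtain
$$\left(\frac{D_s'(z)}{V_\mu'(z)}\right)^2\ge\frac{z^2}{\sinh^2z}+(1-\mu)z^2\ge1-\frac{z^2}3+\frac{3z^2}4=1+\frac{5z^2}{12}.$$
Since $V_\mu'(z)\ge z/K$ on $[0,Z]$, it follows that $D_s'(z)-V_\mu'(z)\ge z^3/K$ there. Integration completes the proof. ∎

*Lemma 3.* Let $0\le s<1/2$. The following have $Q_s$-expectations that are bounded in $n$:
$$G_n(0),\qquad\sum_{i\le n}z_i^4,\qquad(\tfrac12\log n-R_n)^+,\qquad n^{-1/2}\Bigl(\sum_{i\le n}|z_i|+\max_{k\le n}\Bigl|\sum_{i\le k}Y_i\Bigr|\Bigr).$$

*Proof.* Write $G_k=G_k(0)$ and $z=z_{k+1}$. Then $kz^2/K\le G_k\le Kkz^2$. This follows from (A5), together with $|\ell_k'|\le2k$ when $|z|=Z$.

Concavity of $\tanh$ on $[0,\infty)$ gives $\psi(z)\le z\tanh(z/2)$. Since $1-s>1/2$, (A6) yields
$$E(G_{k+1}-G_k\mid\mathcal F_k)\le\frac Kk+\psi(z)-z\tanh((1-s)z)\le\frac{K-G_k/K}{k},$$
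$$E\{(G_{k+1}-G_k)^2\mid\mathcal F_k\}\le K(1+G_k)/k.$$
A nonnegative sequence with $x_{k+1}\le x_k+(K-x_k/K)/k$ is bounded. Applying this first to $EG_k$ and then to $EG_k^2$ shows that both are bounded. Hence $Ez_k^4\le K/k^2$, which settles the first two quantities.

By Lemma 1, the third is at most $\sum_i(2i)^{-1}1\{|z_i|>Z-1/i\}$, which has finite expectation. For the fourth, the conditional mean of $Y_i$ is at most $|z_i|$ in absolute value, and Doob's inequality bounds the martingale part. ∎

### A.2 Local Estimates

Fix $v>v'$ in $[-Z,Z]$ and put $d=v-v'$. Let
$$X_k=\ell_k(v)-\ell_k(v')=d\sum_{i\le k}Y_i+\sum_{i\le k}\varphi(z_i),\qquad\varphi(z)=\psi(v'-z)-\psi(v-z).$$
Here $0<\varphi'\le d$. The score $\ell_k'$ increases with each $Y_i$ and each $z_i$. By induction, changing one response from $-1$ to $+1$, with the others held fixed, lowers no difficulty. Such a change therefore raises $X_N$ by at least $2d$.

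We split off a final block of $m$ items and put $n=N-m$. Here $m$ is even, $m/N$ tends to a small positive constant, and $m\le\omega n/16$. We decrease the constant where necessary. Write $\sum'$ for summation over $n<i\le N$, and put
$$\zeta=z_{n+1},\qquad S^*=\max_{n\le k\le N}\Bigl|\sum_{n<i\le k}Y_i\Bigr|,\qquad\Delta=\max_{n\le k\le N}|z_{k+1}-\zeta|.$$
Comparing $\ell_k$ with $\ell_n$ in (A3) gives $\Delta\le(S^*+m\Delta)/(\omega n)$. Hence
$$m\Delta\le S^*/8.\tag{A10}$$

Since $G_n(\zeta)=0$, (A6) gives
$$G_N(\zeta)=R_N-R_n+\sum\nolimits'\{Y_i(z_i-\zeta)+\psi(z_i-\zeta)\}.$$
Here $0\le R_N-R_n\le1$. Concavity and the optimality of $\zeta$ for $\ell_n$ give $0\le G_N(\zeta)\le\Delta(S^*+m\Delta)$. Thus
$$-\Delta(S^*+m\Delta)\le-\sum\nolimits'Y_i(z_i-\zeta)\le1+m\Delta^2/2.\tag{A11}$$

Given $\mathcal F_n$, the $P_u$-density of the block with respect to $U$ is
$$\exp\Bigl[-\sum\nolimits'\{Y_i(z_i-u)+\psi(z_i-u)\}\Bigr].\tag{A12}$$
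By (A10) and (A11),
$$-\sum\nolimits'Y_i(z_i-u)\le1+|\zeta-u|S^*+\frac{S^{*2}}{128m}\le1+16m(\zeta-u)^2+\frac{3S^{*2}}{128m}.$$

We claim that, uniformly in $u$, in $x$, and in $v,v'$ with $d$ bounded below,
$$E_u\Bigl[(1+S^{*2}/N)\,e^{\sum'\psi(z_i-u)};\ x\le X_N\le x+1\Bigm|\mathcal F_n\Bigr]\le KN^{-1/2}e^{16m(\zeta-u)^2}.\tag{A13}$$
By the two preceding displays, it suffices to show that
$$E_U[e^{S^{*2}/(32m)};\ x\le X_N\le x+1\mid\mathcal F_n]\le KN^{-1/2}.$$
We use the antichain argument of Erdős (1945). Let $S_1^*$ and $S_2^*$ be the largest absolute partial sums within the two halves of the block. Then
$$e^{S^{*2}/(32m)}\le e^{S_1^{*2}/(8m)}+e^{S_2^{*2}/(8m)}.$$
Each term has bounded expectation, since $U\{S_j^*\ge t\}\le2e^{-t^2/m}$. Now fix the responses in one half. The strings in the other half for which $X_N$ lies in a given interval of length $d$ form an antichain. By Sperner's theorem they have probability at most $Km^{-1/2}$. This proves (A13).

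*Lemma 4.* (a) If $0<\mu\le1/4$, then for all $x$,
$$E_0\Bigl[\exp\sum_{i\le N}V_\mu(z_i);\ x\le X_N\le x+1\Bigr]\le KN^{(s(\mu)-1)/2}.$$
(b) If $C\ge NI/2$, then $P_h\{G_N(h)\ge C\}\le KN^{-1/2}e^{-C}$.

*Proof.* (a) Let $s=s(\mu)$ and take $32m\le s\omega n$, so that $16m\zeta^2\le sG_n(0)$ by (A5). By (A13) and (A9), the expectation is at most
$$KN^{-1/2}E_{Q_s}\exp\Bigl\{sR_n-\sum_{i\le n}(D_s-V_\mu)(z_i)\Bigr\}.$$
By Lemmas 1 and 2, the exponent is at most
$$\frac s2\log n+K+\sum_{i\le n}\Bigl(\frac{Kz_i^2}{i}-\frac{z_i^4}{K}\Bigr).$$
The $i$th term of the sum is at most $K^3/(4i^2)$, and (a) follows.

(b) Take an equally spaced grid in $[-Z,Z]$ that includes both endpoints and has spacing between $N^{-1/2}/2$ and $N^{-1/2}$. By (A5), for every response string some grid point $u$ has $G_N(u)\le1$. Put $X_k^u=\ell_k(u)-\ell_k(h)$. A change of measure gives
$$P_h\{G_N(h)\ge C\}\le\sum_uE_u[e^{-X_N^u};\ X_N^u\ge C-1].$$
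It is therefore enough to show that, for $x\ge NI/2-1$,
$$\sum_uP_u\{x\le X_N^u\le x+1\}\le KN^{-1/2}.\tag{A14}$$
Since $|X_N^u|\le2N|u-h|$, only points with $|u-h|\ge I/5$ contribute. For these, (A13) applies to $X_N^u$ or to its negative.

We have
$$X_k^u-k\psi(u-h)=(u-h)\sum_{i\le k}Y_i+O\Bigl(\sum_{i\le k}|z_i-u|\Bigr).$$
Under $P_u$ the conditional mean of $Y_i$ is $O(|z_i-u|)$, and $z_i-u$ has $L^4$ norm $O(i^{-1/2})$ by (A4). Hence $\xi=N^{-1/2}\{X_n^u-n\psi(u-h)\}$ has a fourth moment that is bounded uniformly in $u$.

Put $t_u=N^{-1/2}\{x-N\psi(u-h)\}$. On the event in (A14), the last display and (A10) give
$$1+t_u^2\le K(1+\xi^2)(1+S^{*2}/N)e^{m(\zeta-u)^2}.$$
Take $34m\le\omega^2n/4$. By (A13), the Cauchy–Schwarz inequality and (A4),
$$(1+t_u^2)P_u\{x\le X_N^u\le x+1\}\le KN^{-1/2}E_u\bigl[(1+\xi^2)e^{17m(\zeta-u)^2}\bigr]\le KN^{-1/2}.$$
On each side of $h$, the contributing values $t_u$ form a monotone sequence whose gaps are bounded below. Thus $\sum_u(1+t_u^2)^{-1}\le K$, which proves (A14). ∎

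*Lemma 5.* Let $0\le\mu<1/4$. Let $V\ge0$ satisfy $V(z)\ge\mu z^2/2-K_0z^4$ on $[-Z,Z]$ for some $K_0$. There is $K$ such that, whenever $|x-N\varphi(0)|\le\sqrt N$, the event
$$\mathcal E_x=\Bigl\{|X_N-x|\le K,\ \ G_N(0)\le K,\ \ \max_{k\le N}G_k(\pm h)\le G_N(\pm h)+K\text{ for both signs}\Bigr\}$$
satisfies
$$E_0\Bigl[\exp\sum_{i\le N}V(z_i);\ \mathcal E_x\Bigr]\ge K^{-1}N^{(s(\mu)-1)/2}.$$

*Proof.* Let $s=s(\mu)$. Let $\mathcal G\in\mathcal F_n$ be the event that the four quantities in Lemma 3 are at most a constant, chosen so that $Q_s(\mathcal G)\ge1/2$. Since $V-D_s\ge-Kz^4$, (A9) gives
$$E_0\Bigl[\exp\sum_{i\le n}V(z_i);\ \mathcal G\Bigr]\ge N^{s/2}/K.$$
As $V\ge0$, it remains to prove that $P_0(\mathcal E_x\mid\mathcal F_n)\ge N^{-1/2}/K$ on $\mathcal G$.

Fix a history in $\mathcal G$. Then $|\zeta|\le KN^{-1/2}$, and by (A10),
$$\Bigl|X_N-x-d\sum\nolimits'Y_i\Bigr|\le K_1\sqrt N+dS^*/8.\tag{A15}$$
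If one response in the block is changed, (A3) shows that the largest change $\Delta'$ in a difficulty satisfies $\Delta'\le(2+m\Delta')/(\omega n)$. Hence $m\Delta'\le1$, and $X_N$ changes by at most $3d$.

We use a random maximal chain, as in Lubell (1966). Start with all $m$ responses equal to $-1$, and change them to $+1$ one at a time in uniformly random order. This gives strings $y^0,\dots,y^m$, where $y^k$ is uniform among the strings with $k$ plus signs. Put $j=\lceil K_2\sqrt N\rceil$, and call the indices with $|k-m/2|\le j$ the window. With probability at least $1/2$, both of the following hold.

1. *Every string in the window has $S^*\le\sqrt m+2j$.* It suffices that $S^*(y^{m/2})\le\sqrt m$. By reflection, this fails with probability at most $2\binom m{m/2+\lceil\sqrt m\rceil}/\binom m{m/2}$, which tends to $2e^{-2}<1/3$.

2. *For every string in the window and every $r_0\le r\le m$, the sum of its last $r$ entries is at most $rI/(2h)$ in absolute value.* These sums increase along the chain, so it suffices to check the two strings $y^{m/2\pm j}$. Their entries have mean $\pm2j/m\to0$. By the inequality of Hoeffding (1963) for sampling without replacement, the failure probability is at most $4\sum_{r\ge r_0}\exp\{-rI^2/(32h^2)\}$. This is below $1/6$ for a large constant $r_0$.

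If $K_2$ is large, property 1 and (A15) show that $X_N-x$ is negative at $y^{m/2-j}$ and positive at $y^{m/2+j}$. Some string in the window then has $|X_N-x|\le3d$.

Let $\mathcal A$ be the set of strings that satisfy $|X_N-x|\le3d$ and the bounds in 1 and 2. We have shown that the probabilities $P\{y^k\in\mathcal A\}$ sum to at least $1/2$ over the window. Therefore
$$U(\mathcal A)\ge\tfrac12\min_{|k-m/2|\le j}\binom mk2^{-m}\ge N^{-1/2}/K.$$

On $\mathcal A$, all of $z_{n+1},\dots,z_{N+1}$ are $O(N^{-1/2})$ by (A10). So the density (A12) with $u=0$ is bounded below, by (A11), and $G_N(0)\le K$, by (A5). For $n\le k\le N$, (A6) and property 2 give
$$G_N(\pm h)-G_k(\pm h)\ge\sum_{k<i\le N}(I-2|z_i|)-h\Bigl|\sum_{k<i\le N}Y_i\Bigr|\ge-hr_0.$$
For $k\le n$, (A6) and the definition of $\mathcal G$ give $G_k(\pm h)\le nI+K\sqrt N$, whereas $G_N(\pm h)\ge NI-K\sqrt N$. Thus $\mathcal A$ implies $\mathcal E_x$, and the proof is complete. ∎

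### A.3 Proofs of Theorem 2 and Theorem 3(i)–(ii)

*Proof of Theorem 2.* Take $X_N=W_N$, for which $\varphi(0)=0$. Summing Lemma 4(a) over unit intervals in (A2) gives
$$\alpha_N\le KN^{(s(\lambda)-1)/2}e^{-NI}\qquad(\lambda\le1/4).$$
If $\lambda<1/4$, Lemma 5 with $V=V_\lambda$, $\mu=\lambda$ and $x=0$ gives the matching lower bound. This is (4), because $(1-s(\lambda))/2=(1+\sqrt{1-4\lambda})/4$. If $\lambda=1/4$, apply Lemma 5 with $\mu$ arbitrarily close to $1/4$. ∎

The next lemma shows that a test with small error probabilities must have high early-stopping boundaries. It holds for every $h$.

*Lemma 6.* There are $\eta_0>0$ and $K$ with the following property. If a modified Haybittle–Peto test has both error probabilities at most $e^{-L}$, where $|L-NI|\le\eta_0N$, then $\min(A,B)\ge L-K$.

*Proof.* Choose $u\in(0,h)$ and $\eta_0>0$ such that
$$\rho\psi(h+u)<I-3\eta_0,\qquad\psi(h+u)>I+2\eta_0.$$
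Let $H=\min(A,B)$. We may assume that $H\le L$. Suppose that $H=B$. The case $H=A$ is treated in the same way with $-u$ in place of $u$.

By (A8), with $P_u$-probability tending to 1 we have, uniformly in $\rho N\le k\le N$,
$$|\hat u_k|<h,\qquad G_k(-h)=k\psi(h+u)+o(N)>G_k(h).$$
On this event the test stops at some $M<N$. Either $M=\lceil\rho N\rceil$ or $G_{M-1}(-h)<H$. The increments in (A6) are bounded, so in both cases
$$\max\{G_M(h),G_M(-h)\}\le\max\{H+K,\ N(I-2\eta_0)\}.$$
On $\mathcal F_M$ we have $dP_{\pm h}/dP_u\ge e^{-G_M(\pm h)}$. Each decision is an error under one of the two hypotheses, so
$$2e^{-L}\ge\tfrac12\exp[-\max\{H+K,\ N(I-2\eta_0)\}].$$
Since $L\ge N(I-\eta_0)$, this forces $H+K\ge L-\log4$. ∎

*Proof of Theorem 3(i)–(ii).* Take $X_N=\ell_N(h)-\ell_N(0)$, for which $\varphi(0)=-I$. By (A1),
$$\frac{dP_h}{dP_0}=e^{X_N},\qquad\frac{dP_{-h}}{dP_0}=e^{-2NI+2\Gamma_N-X_N},$$
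$$G_N(h)=G_N(0)-X_N,\qquad G_N(-h)=G_N(0)+2NI-2\Gamma_N+X_N.$$
Put
$$s=s(2\lambda),\qquad C_0=NI-\frac s4\log N,\qquad\pi_N=N^{s/4-1/2}e^{-NI}.$$
Then $\pi_N$ is the right-hand side of (7).

For the upper bound, let $\lambda\le1/8$. Take $C=C_0$ and $A=B=NI+K\log N$. By (A7), early errors have probability $o(\pi_N)$ if $K$ is large. By Lemma 4(b), rejection at stage $N$ has $P_h$-probability at most $K\pi_N$.

Acceptance at stage $N$ requires $G_N(h)<C_0$ or $\hat u_N\ge h$, and either implies $X_N>-C_0$. Since $2V_\lambda\le V_{2\lambda}$, Lemma 4(a) gives
$$P_{-h}\{X_N>-C_0\}\le Ke^{-2NI+C_0}N^{(s-1)/2}=K\pi_N.$$

For the lower bound, let $\lambda<1/8$. We may assume that both error probabilities are at most $\pi_N$. Lemma 6 then gives
$$\min(A,B)\ge NI+\tfrac38\log N-K.\tag{A16}$$
Let $K_1$ be a constant for which Lemma 5 holds both with $(V,\mu)=(2V_\lambda,2\lambda)$ and with $(V,\mu)=(0,0)$.

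Suppose first that $C\ge C_0$, and take $x=-C_0+3K_1$. On $\mathcal E_x$ we have $G_N(h)\le C_0-K_1<C$ and $\max_kG_k(h)\le C_0<A$, so the test accepts. Its type II error probability is at least
$$e^{-2NI+C_0-4K_1}E_0[e^{2\Gamma_N};\mathcal E_x]\ge\pi_N/K.$$

Suppose next that $C<C_0$, and take $x=-C_0-K_1$. On $\mathcal E_x$ we have $G_N(h)\ge C_0>C$, and $\hat u_N<h$ by (A5). Also, by (A16),
$$\max_kG_k(-h)\le2NI-C_0+2K_1\le NI+\tfrac18\log N+2K_1<B.$$
So the test rejects, and its type I error probability is at least
$$e^{-C_0-2K_1}P_0(\mathcal E_x)\ge\pi_N/K.$$

This proves (i). For $\lambda=1/8$, the same lower-bound argument applies with any $\mu<1/4$ in place of $2\lambda$ and with $s=s(\mu)$. Letting $\mu\uparrow1/4$ gives (ii). ∎

### A.4 Proofs of Theorem 1 and Theorem 3(iii)

We now allow $c\ge0$ and use the coordinate $u=a(\theta-\theta^*)/2$, which agrees with the earlier one when $c=0$. The hypotheses become $u_-<0<u_+$. Label the item of difficulty $b(\theta)$ by $z=a(\theta-\theta^*)/2$. Its success probability at ability $u$ is $p(u-z)$, where
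$$p(0)=q:=\frac{1+\sqrt{1+8c}}4,\qquad p'=\frac{2(p-c)(1-p)}{1-c}.$$
Let $\varepsilon>0$ be small. We treat any rule that uses only the past and satisfies $|z_{k+1}-\gamma\hat u_k|\le\varepsilon^3$, where $0<\gamma\le1$. This covers rounding and the rules $\delta_\gamma$.

Let $F$ be smooth on $[0,1]$, let $g(t)=(tF(t))'$, and let $w$ be real. Thus $F$ is the running average of $g$. Let $\Pi$ be the law under which response $i$ is generated at the ability
$$u_i=\varepsilon g(i/N)+\varepsilon^2w.$$
In this section $\varepsilon$ is fixed as $N\to\infty$, and the constants in $O(\cdot)$ do not depend on $\varepsilon$.

*Lemma 7.* With $\Pi$-probability tending to 1, uniformly in $N^{3/4}\le k\le N$,
$$\hat u_k=\varepsilon F(k/N)+\varepsilon^2w+O(\varepsilon^2).$$
If $c=0$, the remainder is $O(\varepsilon^3)$.

*Proof.* Let $\tau=\operatorname{logit}p$ and $p_i=p(u_i-z_i)$. Let $\xi_i$ be the indicator of a correct answer minus $p_i$. Then
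$$\ell_k(u)-\ell_k(0)=\sum_{i\le k}\{\mathrm{kl}(p_i,p(-z_i))-\mathrm{kl}(p_i,p(u-z_i))\}+\sum_{i\le k}\xi_i\{\tau(u-z_i)-\tau(-z_i)\},$$
$$\ell_k'(u)=\sum_{i\le k}\{p_i-p(u-z_i)\}\tau'(u-z_i)+\sum_{i\le k}\xi_i\tau'(u-z_i).$$
The two sums involving $\xi_i$ are martingales whose increments are bounded and Lipschitz in $u$. Apply Azuma's inequality on a fine finite grid of values of $u$. With probability tending to 1, both sums are at most $\varepsilon^3k$ in absolute value, for all $u$ and all $\sqrt N\le k\le N$.

The quantity $\mathrm{kl}(p_i,p(u-z_i))$ lies between two positive multiples of $(u-u_i)^2$. Hence $\ell_k(\hat u_k)\ge\ell_k(0)$ forces $\hat u_k=O(\varepsilon)$ for $k\ge\sqrt N$. In particular, $\hat u_k$ is an interior point and $\ell_k'(\hat u_k)=0$.

For $i>\sqrt N+1$, the $i$th term of the first sum in $\ell_k'(\hat u_k)$ is
$$p'(0)\tau'(0)(u_i-\hat u_k)+O(\varepsilon^2).$$
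If $c=0$, then $\tau'$ is constant and $p''(0)=0$, so this remainder is $O(\varepsilon^3)$. For $k\ge N^{3/4}$ the earlier terms contribute $o(k)$. Thus $\hat u_k$ equals $k^{-1}\sum_{i\le k}u_i$ up to the stated remainder, and this average is $\varepsilon F(k/N)+\varepsilon^2w+o(1)$. ∎

We use the usual change-of-measure bound. If $\Pi\{\log(d\Pi/dP)\le N\kappa\}\to1$, then for large $N$ and every event $\mathcal D$,
$$\Pi(\mathcal D)\ge\tfrac12\quad\text{implies}\quad P(\mathcal D)\ge\tfrac14e^{-N\kappa}.\tag{A17}$$
One of the two decisions of any test has $\Pi$-probability at least $1/2$. So (3) follows once the premise of (A17) holds for both hypotheses with some $\kappa<I$. Note also that, for fixed $u$,
$$\log\frac{d\Pi}{dP_u}=\sum_{i\le N}\mathrm{kl}(p_i,p(u-z_i))+o(N)\quad\text{in }\Pi\text{-probability}.\tag{A18}$$

**Items without guessing.** For each $\mu>1/4$ there is a smooth $F$, compactly supported in $(0,1)$, such that
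$$\int F=\int g=0,\qquad\int g^2<\mu\int F^2.\tag{A19}$$
This expresses the sharpness of Hardy's inequality. To verify it, take $F_0(t)=t^{-1/2}\phi(\log t)$, with $\phi$ smooth and compactly supported in $(-\infty,0)$. Then
$$\int F_0^2=\int\phi^2,\qquad\int\{(tF_0)'\}^2=\int\phi'^2+\tfrac14\int\phi^2.$$
Dilating $\phi$ makes the ratio of the second integral to the first less than $\mu$. Now put $F(t)=F_0(t)-kF_0(kt)$, with $k$ so large that the two terms have disjoint supports. The ratio is unchanged and $\int F=0$. Finally, $\int g=F(1)=0$.

Let $c=0$, take such an $F$, and put
$$J_1=\tfrac12\int g^2,\qquad J_2=\tfrac12\lambda\gamma^2\int F^2.$$
When $z_i=O(\varepsilon)$, the conditional mean of $W_i-W_{i-1}$ under $\Pi$ is
$$2h\tanh(u_i-z_i)+\psi(h+z_i)-\psi(h-z_i)=2hu_i-2(h-\tanh h)z_i+O(\varepsilon^3).$$
Put $y=w\{h-\gamma(h-\tanh h)\}$. The factor in braces is positive, so we may prescribe $y$ freely.

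By Lemma 7 and (A18), with $\Pi$-probability tending to 1 the quantities $N^{-1}\log(d\Pi/dP_0)$, $\Gamma_N/N$ and $W_N/(2N)$ are within $O(\varepsilon^3)$ of $\varepsilon^2J_1$, $\varepsilon^2J_2$ and $\varepsilon^2y$, respectively. Also $G_N(0)/N\le\hat u_N^2/2=O(\varepsilon^4)$. By (A1),
$$N^{-1}\log(d\Pi/dP_{\pm h})=I+\varepsilon^2(J_1-J_2\mp y)+O(\varepsilon^3),\tag{A20}$$
$$N^{-1}G_N(\pm h)=I+\varepsilon^2(-J_2\mp y)+O(\varepsilon^3).\tag{A21}$$

If $\lambda\gamma^2>1/4$, then (A19) allows $J_1<J_2$. Taking $y=0$ and $\varepsilon$ small in (A20) proves (3). This establishes the lower bound of Theorem 1 for $c=0$, and also the second assertion of Theorem 4(ii).

*Proof of Theorem 3(iii).* Here $\gamma=1$ and there is no rounding. Since $2\lambda>1/4$, (A19) allows $J_1<2J_2$. Choose $y_0$ and $\sigma$ with
$$\max(J_1-J_2,0)<y_0<J_2,\qquad2\sigma=\min(J_2-y_0,\ J_2+y_0-J_1).$$
For $i>N^{3/4}+1$, the summands in (A6) with $u=\pm h$ have conditional mean $I+O(\varepsilon)>0$, and $R_k$ is nondecreasing. Hence $\max_kG_k(\pm h)\le G_N(\pm h)+o(N)$ in $\Pi$-probability.

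Take $y=y_0$ or $y=-y_0$, and let $\varepsilon$ be small. By (A21), with probability tending to 1,
$$\max_{k\le N}G_k(\pm h)<N(I-\sigma\varepsilon^2),\qquad G_N(h)>N(I-3J_2\varepsilon^2),\qquad\hat u_N<h.\tag{A22}$$
By (A20), the premise of (A17) holds with $\kappa=I-\sigma\varepsilon^2$, for $P_h$ when $y=y_0$ and for $P_{-h}$ when $y=-y_0$.

Fix a small $\varepsilon_1$, and then $\varepsilon_2<\varepsilon_1$ with $3J_2\varepsilon_2^2\le\sigma\varepsilon_1^2$. Let $0<\eta<\min(\eta_0,\sigma\varepsilon_2^2)$, and suppose that both error probabilities are at most $e^{-N(I-\eta)}$. By Lemma 6, the test does not stop early on the event (A22), for either value of $\varepsilon$.

If $C\ge N(I-\sigma\varepsilon_1^2)$, take $(\varepsilon,y)=(\varepsilon_1,-y_0)$. The test then accepts on (A22). Otherwise take $(\varepsilon,y)=(\varepsilon_2,y_0)$, and the test rejects on (A22). In each case (A17) gives an error probability of at least $\tfrac14e^{-N(I-\sigma\varepsilon_2^2)}$, which is a contradiction for large $N$. ∎

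**Items with guessing.** Let $c>0$, and put $p_\pm=p(u_\pm)$. Then $c<p_-<q<p_+<1$ and $\mathrm{kl}(q,p_+)=\mathrm{kl}(q,p_-)=I$. Define
$$\chi(x)=\frac{(x-q)(1-c/x)}{\operatorname{logit}x-\operatorname{logit}q},\qquad c<x<1,$$
extended by continuity at $q$.

*Lemma 8.* $\chi(p_+)>\chi(p_-)$.

*Proof.* Put $t=2q-1\in(0,1)$, so that $c=qt$. Use the variable $T=\tanh\{(\operatorname{logit}x-\operatorname{logit}q)/2\}$. Then $x=q(1+T)/(1+tT)$, and $x>c$ is equivalent to $1+(1+t)T>0$. Substitution shows that $\chi$ is a positive multiple of
$$\frac{T}{\operatorname{artanh}T}\cdot\frac{1+(1+t)T}{(1+T)(1+tT)},$$
and that $k=\mathrm{kl}(q,x)$ satisfies
$$\frac{dk}{dT}=\frac{(1-t^2)T}{(1+tT)(1-T^2)}.\tag{A23}$$
Differentiating $\log\chi$ and dividing by (A23), we find for $T\ne0$ that
$$-(1-t^2)\frac{d\log\chi}{dk}=\nu(T)+t\left[T\nu(T)+(1-T)\Bigl(1+\frac1{1+(1+t)T}\Bigr)\right],\tag{A24}$$
where $\nu(T)=1-T^{-2}+(T\operatorname{artanh}T)^{-1}$.

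The number $1-\nu(T)$ is the mean of $r^2$ under the density on $[0,1]$ proportional to $(1-r^2T^2)^{-1}$. These densities have monotone likelihood ratio in $T^2$. Hence $\nu$ is even, takes values in $(0,1)$, and decreases in $|T|$. It follows that the bracket in (A24) is less than $2-T<2$ when $T>0$, and greater than $2-T>2$ when $T<0$.

For $0<k\le I$, let $T_-(k)<0<T_+(k)$ be the two values of $T$ at level $k$. By (A23), $T_+(k)>|T_-(k)|$, so $\nu(T_+(k))\le\nu(T_-(k))$. The right-hand side of (A24) is therefore strictly smaller at $T_+(k)$ than at $T_-(k)$. Both branches start from $\chi(q)$, and integration over $0<k<I$ proves the lemma. ∎

*Proof of Theorem 1.* Theorem 2 gives (2) when $c=0$ and $\lambda\le1/4$, and we have proved (3) when $c=0$ and $\lambda>1/4$. It remains to treat $c>0$.

Take $\gamma=1$ and $w=0$. Taylor expansion at $u=z=0$ gives
$$\mathrm{kl}\bigl(p(u-z),p(u_\pm-z)\bigr)=I+d_\pm(u-z)+e_\pm z+O(u^2+z^2),$$
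where
$$d_\pm=-p'(0)(\operatorname{logit}p_\pm-\operatorname{logit}q),\qquad e_\pm=-\frac{2(p_\pm-q)(1-c/p_\pm)}{1-c}.$$
By Lemma 7 and (A18), with $\Pi$-probability tending to 1,
$$N^{-1}\log\frac{d\Pi}{dP_{u_\pm}}=I+\varepsilon\Bigl\{d_\pm\int(g-F)+e_\pm\int F\Bigr\}+O(\varepsilon^2).$$

The ratios $e_\pm/d_\pm$ are the same positive multiple of $\chi(p_\pm)$. By Lemma 8, the vectors $(d_+,e_+)$ and $(d_-,e_-)$ are linearly independent. For affine $F$, the numbers $\int F$ and $\int g=F(1)$ can be prescribed freely. We may therefore choose $F$ so that the expression in braces equals $-1$ for both signs. For small $\varepsilon$, (A17) then applies to both hypotheses with $\kappa=I-\varepsilon/2$, and (3) follows.

Both lower-bound arguments allowed errors of size $\varepsilon^3$ in the difficulties, which proves the assertion about rounding. ∎

### A.5 Proof of Theorem 4

(i) The test errs under $P_{\pm h}$ only if $\max_kG_k(\pm h)\ge A$ or the $N$-item likelihood ratio test errs. By (A7), the first event has probability at most $\alpha_N/N$ when $K$ is large. This gives the error bound.

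Under $P_u$, (A8) shows that the larger of the two statistics grows at the rate
$$\psi(h+|u|)=\max\{I(\theta,\theta_+),I(\theta,\theta_-)\},$$
and that its side condition in (5) or (6) eventually holds. Hence $M$ divided by the right-hand side of (8) tends to 1 in probability. Since $\rho N\le M\le N$, bounded convergence gives (8).

(ii) The second assertion was proved in Section A.4. For the first, under $\delta_{1/2}$ we have $\hat u_{i-1}=2z_i$. Put $r_i=\ell_i(\hat u_i)-\ell_i(\hat u_{i-1})$. The Taylor argument of Lemma 1, with the score of one response now bounded by 2, gives $r_i\le2/(\omega i)$.

Since $\log\{f_{2z}(y\mid z)/f_0(y\mid z)\}=2yz$, we have
$$0\le\ell_N(\hat u_N)-\ell_N(0)=\sum_{i\le N}r_i+2\sum_{i\le N}Y_iz_i.$$
Thus $-\sum_{i\le N}Y_iz_i\le K\log N$ for every response string. Using $V_\lambda\le\psi$, we conclude that
$$E_0e^{\Gamma_N}\le E_0\exp\sum_{i\le N}\psi(z_i)=E_U\exp\Bigl(-\sum_{i\le N}Y_iz_i\Bigr)\le N^K.$$
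Inequality (A2) holds for every selection rule, so $\alpha_N(\delta_{1/2})\le N^Ke^{-NI}$. ∎
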